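# Mean-variance portfolio selection and variance hedging with an unbounded market price of risk: a sharp uniqueness criterion and a folk theorem for affine closed-loop equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study affine closed-loop equilibria of dynamic mean-variance portfolio selection and variance hedging. The market is Brownian, with one stock and a replicable zero-coupon bond, and it may be incomplete and non-Markovian. Feedback rules must satisfy moment conditions and generate a mean-square bounded wealth flow. We prove that there is at most one equilibrium if the market price of risk is bounded by $g(\sup_{s\le t}|W_s|)$, where $g$ is nondecreasing and $\int^\infty dy/g(y)=\infty$.

This Osgood condition is sharp. Let the claim be bounded, and let the market price of risk be $h(Y)$, with $h$ positive, nondecreasing, $C^1$ and of at most exponential growth. Let the factor $Y$ have unit volatility, linearly bounded drift and constant nonnegative correlation with the stock. If $\int^\infty dy/h(y)=\infty$, the Basak–Chabakauri strategy is the only equilibrium. Otherwise, on every horizon, *every* trading strategy coincides with an equilibrium strategy until arbitrarily close to maturity, with probability arbitrarily close to one. The second case includes the Hull–White and Scott volatility models with constant interest rate, constant positive excess return and nonpositive price-volatility correlation. The additional equilibria use current wealth and the history of the market.

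## 1 Introduction

A mean-variance investor who cannot commit to a plan plays a game against her future selves. The equilibria of this game serve as the time-consistent solutions of the Markowitz problem. Basak and Chabakauri found such a solution in Markovian markets, for portfolio selection [1] and for variance hedging [2]. It does not depend on wealth, which motivated the state-dependent risk aversion of [4]. Czichowsky [5] extended it to semimartingale markets through the Föllmer–Schweizer decomposition. Wang [20] introduced closed-loop equilibrium operators $u=\Theta X+\varphi$ with adapted coefficients into the non-Markovian problem. He constructed one in a complete market with bounded random coefficients and left its uniqueness open.

Uniqueness decides whether time consistency selects a portfolio. For open-loop equilibria, introduced in [12], it was proved in complete markets with bounded coefficients in [13] and [21], and for classes of stochastic volatility models in [23]. For affine closed-loop equilibria it was proved with deterministic coefficients in [14]. Multiplicity is familiar in time-inconsistent problems with an infinite horizon [7]. With finitely many trading dates, backward induction determines the mean-variance equilibrium [5]. One might therefore expect uniqueness on a finite horizon in any standard model.

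We show that this expectation is false, and we locate the point at which it fails. Throughout, the bond maturing at the horizon is replicable, and equilibria are affine and admissible in the sense of Definition 2.1.

(1) If the market price of risk satisfies the Osgood bound (H1), there is at most one equilibrium, and it is independent of wealth when the bond is the numéraire (Theorem 3.2). Neither completeness nor a Markov structure is needed. The bounded case answers the question of [20] in our admissible class.

(2) In the factor models (H2), with a bounded claim, the Osgood condition is also necessary. When it fails, every trading strategy agrees with an equilibrium strategy on $[0,T-\delta]$ with probability at least $1-\delta$, for any $\delta>0$. The expected terminal wealth can be prescribed as well (Theorem 3.3). We call this a folk theorem, by analogy with repeated games [9].

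(3) Standard models lie on both sides. The Heston and Kim–Omberg models, as specified in Remark 3.2, have exactly one equilibrium. In the lognormal volatility models specified there, equilibrium strategies are dense in measure among all strategies, although the interest rate and the risk aversion are constant.

(4) In those lognormal models the open-loop equilibrium is still unique if the price-volatility correlation is below $-1/\sqrt2$ (Corollary 3.2). Feedback alone thus creates the indeterminacy, even in a complete market.

The mechanism is the following. If future selves take positions that depend on wealth, then wealth affects the terminal variance, and the present self has a reason to take such a position too. This belief can sustain itself if the remaining game may be arbitrarily long in the clock $\int\theta^2dt$, where $\theta$ is the market price of risk. When the Osgood integral converges, a game of unbounded length in this clock fits into any interval of calendar time.

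Several tools come from earlier work. The equilibrium system is that of [20] in other variables, and its necessity is proved by Lebesgue differentiation, as in [13, 21]. Lyapunov functions for quadratic systems go back to [3, 22]. Lemma 3.1 is a probabilistic form of Täcklind's uniqueness argument [19], with dyadic time steps as in [10]. Compressing an infinite horizon into a finite one was used in [8] to construct a counterexample for quadratic BSDEs. Here the compression has to be produced by the given market.

Section 2 formulates the problem. Section 3 derives the equilibrium system and then proves uniqueness, the folk theorem and the dichotomy. Section 4 lists what remains open.

## 2 Preliminary notations and model formulation

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, $d\ge1$, with its augmented filtration $(\mathcal F_t)$. Write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. Let $e_1$ be the first basis vector, and put $z_\perp=z-z_1e_1$ for $z\in\mathbb R^d$. For a process $F$ put $F^*_t=\sup_{s\le t}|F_s|$ and $F^*=F^*_T$.

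The space $\mathcal S^p$ consists of the continuous adapted $F$ with $F^*\in L^p$. The space $\mathcal H^p$ consists of the progressive $F$ with $(\int_0^T|F|^2dt)^{1/2}\in L^p$. A superscript $\infty-$ denotes the intersection over all finite $p$. We set $\|F\|_{\rm BMO}^2=\sup_\tau\|\mathbb E_\tau\int_\tau^T|F|^2dt\|_\infty$, where $\tau$ ranges over stopping times. The constant $C$ may change from line to line.

All values are measured in units of the zero-coupon bond maturing at $T$. A *trading strategy* is a progressive process $u$ with $\int_0^Tu^2dt<\infty$ a.s. It represents the exposure to the traded noise $W^1$, and its wealth satisfies
$$dX=u\,(\theta\,dt+dW^1),\qquad X_0=x. \tag{2.1}$$
Let $\sigma$ be the exposure created by one additional dollar in the stock. At time $t$ the investor evaluates
$$J_t(X)=\operatorname{Var}_t[X_T-\xi]-\gamma\,\mathbb E_t[X_T-\xi].$$
The case $\xi=0$ is mean-variance selection, and $\gamma=0$ is variance hedging. We always assume the following.

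**(H0)** The processes $\theta,\sigma$ are progressive, $\sigma\ne0$ a.e., and $|\theta|+|\sigma|$ is dominated by a random variable in $L^{\infty-}$. Moreover $\gamma\ge0$ and $\xi\in L^2(\mathcal F_T)$.

Put $K_t=\int_0^t\theta^2ds$ and $\mathcal Z=\mathcal E(-\int\theta\,dW^1)$. For an Itô process $F$ we write
$$dF=\operatorname{dr}F\,dt+Z^F\cdot dW,\qquad DF:=\theta F+Z^F_1 .$$

Given $(\Theta,\varphi)\in\mathcal H^{\infty-}\times\mathcal H^2$, let $X^x$ solve (2.1) with $u=u^x:=\Theta X^x+\varphi$. Then $X^x=X^0+xR$, where
$$R=\mathcal E\Big(\int\Theta(\theta\,dt+dW^1)\Big).$$
Suppose that a bounded $\mathcal F_t$-measurable amount $\eta$ is added to the stock position on $[t,t+\varepsilon]$, while the feedback stays in force. The wealth becomes $X^x+\eta\Delta$, where $\Delta=\Delta^{t,\varepsilon}$ solves
$$d\Delta=(\Theta\Delta+\sigma I_{[t,t+\varepsilon]})(\theta\,ds+dW^1),\qquad\Delta_0=0 .$$

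**Definition 2.1.** The pair $(\Theta,\varphi)$ is *admissible* if all the processes $X^x+\eta\Delta$ are in $\mathcal S^2$, their strategies are in $\mathcal H^2$, and
$$\mathbb E_t[(R_T/R_t)^2]\le C,\qquad t\in[0,T]. \tag{2.2}$$
An admissible pair is a *closed-loop equilibrium operator* if, for all $x\in\mathbb R$, $t\in[0,T)$, $\eta$ as above and $\varepsilon_j\downarrow0$,
$$\liminf_{j\to\infty}\frac{J_t(X^x+\eta\Delta^{t,\varepsilon_j})-J_t(X^x)}{\varepsilon_j}\ge0\quad\text{a.s.}$$
Then $u^x$ is called an *equilibrium strategy*. A strategy $u$ is an *open-loop equilibrium* if $(0,u)$ is an equilibrium operator. Operators that agree $dt\otimes d\mathbb P$-a.e. are identified.

This is the equilibrium notion of [20]. Condition (2.2) ensures that any square-integrable wealth at time $t$ leads to a square-integrable terminal wealth. It corresponds to the boundedness of $P_1^*$ in [20, Theorem 3.1].

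**Remark 2.1.** A deterministic interest rate is covered by discounting. The market of [20] is covered too. Let $\theta^0$ be its market price of risk, $\sigma^S$ the stock volatility, $P$ the bond price and $\sigma^P$ the bond volatility. Dividing wealth by $P$ gives (2.1) with $\theta=\theta^0-\sigma^P$ and $\sigma=\sigma^S/P$, and affine feedback remains affine. Under hypotheses (H0) and (H3) of [20], the processes $P$, $1/P$ and $\sigma^P$ are bounded. For $\sigma^P$, take $\tau=\nu$ in Step 2 of the proof of [20, Theorem 3.2] and use the BMO bound in its Step 1. Hence $\theta$ is bounded.

We shall use the following standard facts.

**Lemma 2.1.**

(a) *If $|\operatorname{dr}F|\le a|Z^F|+b$ for nonnegative processes $a,b$, then for $p\ge1$,*
$$\|Z^F\|_{\mathcal H^p}\le C_p\Big\|F^*\Big(1+\Big(\int_0^Ta^2dt\Big)^{1/2}\Big)+\int_0^Tb\,dt\Big\|_{L^p}.$$

(b) *For $p\ge2$, $\ \|\int F\chi\cdot dW\|_{\mathcal S^p}\le C_p\|\chi\|_{\rm BMO}\|F\|_{\mathcal S^p}$.*

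(c) *If $\|a\|_{\rm BMO}<\infty$, then $\mathcal E(\int a\cdot dW)_T$ is the density of an equivalent probability. A process has finite BMO norm under this probability if and only if it does under $\mathbb P$.*

(d) *If $A$ is adapted, continuous and increasing, and $\mathbb E_\tau[A_T-A_\tau]\le c$ for all stopping times $\tau$, then $\mathbb E_\tau e^{(A_T-A_\tau)/(2c)}\le2$.*

Part (a) follows from Itô's formula for $F^2$ and the Burkholder–Davis–Gundy (BDG) inequality. For (b) see [6], and for (c) and (d) see [16].

## 3 Equilibrium strategies: uniqueness and indeterminacy

### 3.1 The equilibrium system

Consider Itô processes $m>0$, $v\ge0$, $\mu$, $\psi$, and put $q=m^2+v$. The system for $\Theta$ is
$$\begin{cases}\operatorname{dr}m=-\Theta\,Dm,\qquad \operatorname{dr}v=q\Theta^2-|Z^m|^2,\\ q\Theta=-(Dv+mZ^m_1),\qquad m_T=1,\quad v_T=0.\end{cases} \tag{3.1}$$
The system for $\varphi$ is
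$$\begin{cases}\operatorname{dr}\mu=-\varphi\,Dm,\qquad \operatorname{dr}\psi=q\Theta\varphi-Z^m\cdot Z^\mu,\\ q\varphi=-(D\psi+mZ^\mu_1),\qquad \mu_T=-\xi,\quad\psi_T=-\gamma/2.\end{cases} \tag{3.2}$$

We also use the coordinates $k=v/q$ and $n=m/q$, so that $m=(1-k)/n$ and $q=(1-k)/n^2$. With $\zeta=Dm/m$, the dynamics in (3.1) read
$$\Theta=(1-k)\zeta-\theta-Z^q_1/q,\qquad\operatorname{dr}m=-m\Theta\zeta,\qquad\operatorname{dr}q=q\Theta^2-2m^2\Theta\zeta .$$
By Itô's formula, they are equivalent to
$$\begin{cases}\operatorname{dr}k=-(1-k)\big[k^2\zeta^2+|Z^n_\perp|^2/n^2\big],\\ \operatorname{dr}n=-k(1-k)n\zeta^2+\theta Z^n_1-Z^q_\perp\cdot Z^n_\perp/q .\end{cases} \tag{3.3}$$
The terminal condition becomes $(k_T,n_T)=(0,1)$.

**Theorem 3.1.** *Suppose (H0) holds.*

(i) *Let $(\Theta,\varphi)$ be an equilibrium operator. Then (3.1) and (3.2) hold with $m_t=\mathbb E_t[R_T/R_t]$, $v_t=\operatorname{Var}_t[R_T/R_t]$, some $\mu\in\mathcal S^2$ and some $\psi$. If $\Theta=0$, then $\psi\equiv-\gamma/2$.*

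(ii) *For each $p\ge4$ there is $k_0\in(0,1/20]$ with the following property. Suppose a solution of (3.1) and (3.2) satisfies*
$$\begin{gathered}C^{-1}\le m\le C,\qquad0\le k\le k_0,\qquad|Z^m|+|Z^v|\le C|\theta|,\\ \mu,\psi\in\mathcal S^{\infty-},\qquad Z^\mu,Z^\psi\in\mathcal H^{\infty-}.\end{gathered} \tag{3.4}$$
*Then $(\Theta,\varphi)$ is an equilibrium operator, and all its wealth processes are in $\mathcal S^p$.*

*Proof. Step 1.* We begin with an algebraic observation. For Itô processes $m,v,\mu,\psi$ and $X=X^x$, set
$$M=mX+\mu,\qquad V=mM+vX+\psi,\qquad G=DV-M\,Dm. \tag{3.5}$$
Since $Z^M=Z^\mu+XZ^m+mu^xe_1$, we have
$$G=X\,(q\Theta+Dv+mZ^m_1)+(q\varphi+D\psi+mZ^\mu_1).$$
As $X^1-X^0=R>0$, the two feedback relations in (3.1) and (3.2) hold exactly when $G=0$ for all $x$.

Assume that they hold. Itô's formula gives the following identities, each valid once the preceding drifts vanish:
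$$\begin{aligned}\operatorname{dr}(mR)&=R(\operatorname{dr}m+\Theta Dm),\\ \operatorname{dr}(qR^2)&=R^2(\operatorname{dr}v-q\Theta^2+|Z^m|^2),\\ \operatorname{dr}M&=\operatorname{dr}\mu+\varphi Dm,\\ \operatorname{dr}(VR)&=R(\operatorname{dr}\psi-q\Theta\varphi+Z^m\cdot Z^\mu).\end{aligned}$$
So the four drift equations say that $mR$, $qR^2$, $M$ and $VR$ are local martingales.

*Step 2.* Let $(\Theta,\varphi)$ be admissible. Define $m,v$ as in (i), and put
$$M_t=\mathbb E_t[X_T-\xi],\qquad V_t=\mathbb E_t[(X_T-\xi-\gamma/2)R_T/R_t]. \tag{3.6}$$
Define $\mu,\psi,G$ by (3.5). The processes $\mu,\psi$ do not depend on $x$ and have the terminal values in (3.2). Also $\mu\in\mathcal S^2$, and $\psi\equiv-\gamma/2$ if $\Theta=0$.

Both $F=m$ and $F=V$ satisfy $\operatorname{dr}F=-\Theta DF$. Therefore
$$\operatorname{dr}(F\Delta)=\sigma DF\,I_{[t,t+\varepsilon]}.$$
By (2.2), $m$ is bounded and $V_t^2\le C\,\mathbb E_tV_T^2$. Hence $V^*\in L^r$ for every $r<2$, and $F\Delta$ is of class (D). Lemma 2.1(a) gives $Z^m\in\mathcal H^{\infty-}$ and $Z^V\in\mathcal H^{3/2}$, so $\sigma DF$ is integrable.

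The part of $J_t(X+\eta\Delta)$ that is linear in $\eta$ equals $2\eta\,\mathbb E_t[(V_T-M_tm_T)\Delta_T]$. We conclude that
$$\begin{aligned}J_t(X+\eta\Delta)-J_t(X)={}&2\eta\,\mathbb E_t\int_t^{t+\varepsilon}\sigma_s\big[G_s+(M_s-M_t)(Dm)_s\big]ds\\&+\eta^2\operatorname{Var}_t\Delta_T .\end{aligned} \tag{3.7}$$

*Step 3.* We prove (i). We have $\operatorname{dr}q=-q\Theta^2-2\Theta Dq$, and $\sqrt q\,(1+\log q)$ is bounded. Thus the bounded process $q\log q$ satisfies
$$\operatorname{dr}(q\log q)\ge\frac{|Z^q|^2}{4q}-C(\Theta^2+\theta^2),\qquad|Z^{q\log q}|\le C\frac{|Z^q|}{\sqrt q}.$$
The BDG inequality gives $Z^q/\sqrt q\in\mathcal H^{\infty-}$. Hence $A:=(Dq+q\Theta)/\sqrt q\in\mathcal H^{\infty-}$. On $[t,t+\varepsilon]$,
$$\operatorname{dr}(q\Delta^2)=2\sqrt q\,\Delta\sigma A+q\sigma^2\le q\Delta^2/\varepsilon+\varepsilon\sigma^2A^2+C\sigma^2 .$$
By Gronwall's inequality, $\mathbb E\Delta_T^2=\mathbb E[q_{t+\varepsilon}\Delta_{t+\varepsilon}^2]\le C\varepsilon$.

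Almost every $t$ is a Lebesgue point of both $s\mapsto\sigma_sG_s\in L^1(\mathbb P)$ and $s\mapsto\|\sigma_s(Dm)_s\|_{L^2}$. At such $t$, the conditional expectation in (3.7), divided by $\varepsilon$, tends to $\sigma_tG_t$ in $L^1$. Choose $\varepsilon_j\downarrow0$ along which it converges a.s. The equilibrium property gives, for all rational $\eta$,
$$2\eta\sigma_tG_t+\eta^2\liminf_j\varepsilon_j^{-1}\operatorname{Var}_t\Delta^{t,\varepsilon_j}_T\ge0 .$$
The lower limit is a.s. finite by Fatou's lemma. Letting $\eta\to0$ from both sides gives $G_t=0$. Step 1 now proves (i).

*Step 4.* We prove (ii). By (3.4), $\Theta,\varphi\in\mathcal H^{\infty-}$. Put $\chi=\Theta e_1+Z^m/m$. Then
$$\chi+\frac{Z^k}{1-k}=-k\zeta e_1-\frac{Z^n_\perp}{n}.$$
Applying (3.3) to $k$ and to $(1-k)^2$, we get for every stopping time $\tau$
$$\mathbb E_\tau\int_\tau^T(1-k)\Big|\chi+\frac{Z^k}{1-k}\Big|^2dt\le k_0,\qquad\mathbb E_\tau\int_\tau^T|Z^k|^2dt\le2k_0 .$$
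Hence $\|\chi\|^2_{\rm BMO}\le8k_0$.

If $dX=(\Theta X+\phi)(\theta dt+dW^1)$ with $\phi\in\mathcal H^{\infty-}$, then
$$d(mX)=mX\chi\cdot dW+\phi\,(Dm\,dt+m\,dW^1).$$
Choose $k_0$ so that $C_p\sqrt{8k_0}\le1/2$ in Lemma 2.1(b). Localization then gives $X\in\mathcal S^p$. This applies to $R$, $X^x$ and $\Delta$, and it puts their strategies in $\mathcal H^2$.

The four local martingales of Step 1 are therefore martingales. So (2.2) holds, $m,v,M,V$ are the processes of Step 2, and $G=0$. By (3.7),
$$\frac{J_t(X+\eta\Delta)-J_t(X)}\varepsilon\ge-C|\eta|\,\mathbb E_t\Big[\Xi\sup_{t\le s\le t+\varepsilon}|M_s-M_t|\Big],$$
where $\Xi\in L^{\infty-}$ dominates $|\sigma\theta|$. For every $t$, the right side tends to zero a.s. ∎

### 3.2 Uniqueness under the Osgood condition

**(H1)** $|\theta_t|\le g(W^*_t)$, where $g$ is positive and nondecreasing and $\int_1^\infty dy/g(y)=\infty$.

Under (H1) the density $\mathcal Z$ need not be square integrable. The next lemma replaces that property.

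**Lemma 3.1.** *Suppose (H1) holds. Let $F\in\mathcal S^2$ be nonnegative with $F_T=0$. If $e^{cK}\mathcal ZF$ is a local submartingale for some $c\ge0$, then $F\equiv0$.*

*Proof.* Put $c'=4c+6$, $g_j=g(2^{j+1})$ and $\delta_j=\varepsilon2^j/g_j$. Here $\varepsilon>0$ is so small that $1/(2d\varepsilon)-2c'\varepsilon\ge1$. By (H1), $\sum_j\delta_j=\infty$.

Fix $i$, and let $t_i=0$ and $t_{j+1}=t_j+\delta_j$ for $j\ge i$. Finitely many of the intervals $[t_j,t_{j+1}]$ cover $[0,T]$. Let $\tau_i$ be the first $t\le T$ such that $t\in[t_j,t_{j+1}]$ and $|W_t-W_{t_j}|\ge2^j$ for some $j$. Put $\tau_i=T$ if there is no such time.

For $t\le\tau_i$ in $[t_j,t_{j+1}]$ we have $W_t^*\le2^{j+1}$. Thus
$$K_t\le\sum_{l=i}^jg_l^2\delta_l\le2\varepsilon2^jg_j .$$
The probability of stopping in that interval before $T$ is at most $2d\exp(-4^j/(2d\delta_j))$. Consequently
$$\mathbb E[e^{c'K_{\tau_i}};\tau_i<T]\le2d\sum_{j\ge i}e^{-2^jg_j}\longrightarrow0\qquad(i\to\infty).$$

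Since $K_{\tau_i}$ is bounded, $e^{cK}\mathcal ZF$ stopped at $\tau_i$ is a submartingale. Use $\mathcal Z^2=\mathcal E(-4\int\theta\,dW^1)^{1/2}e^{3K}$ and apply the Cauchy–Schwarz inequality twice:
$$\mathbb E(e^{cK}\mathcal ZF)_{t\wedge\tau_i}\le\|F^*\|_{L^2}\,\mathbb E[e^{c'K_{\tau_i}};\tau_i<T]^{1/4}\longrightarrow0 .$$
As $\mathbb P(\tau_i<T)\to0$, Fatou's lemma gives $F_t=0$. ∎

**Theorem 3.2.** *Under (H0) and (H1) there is at most one closed-loop equilibrium operator, and it has $\Theta=0$.*

*Proof. Step 1.* Take an equilibrium operator and the processes of Theorem 3.1(i). Then $0<m^2\le q\le C$. Define $\mathcal AF=\operatorname{dr}F+(\Theta-\theta)Z^F_1$. Since $\mathcal ZR=\mathcal E(\int(\Theta-\theta)dW^1)$, we have $\operatorname{dr}(\mathcal ZRF)=\mathcal ZR\,\mathcal AF$. From (3.1),
$$\begin{gathered}\Theta=-\theta k-\frac{Z^q_1}q+\frac{mZ^m_1}q,\qquad\mathcal Am=-\theta(m\Theta+Z^m_1),\\ \mathcal Aq=-m\Theta Z^m_1-\theta(m^2\Theta-\theta v+mZ^m_1).\end{gathered}$$

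Let $f(y)=(1-\sqrt y)^2$, so that $|f'(y)|=\sqrt{f(y)/y}$ and $f''(y)=\frac12y^{-3/2}$. Put
$$a=m^{-3/4}|Z^m|,\qquad b=q^{-3/4}|Z^q|,\qquad c=|\theta|\sqrt{f(m)+f(q)} .$$
We have $|\theta|k\le Cc$. For $q\le1/4$ this follows from $k\le1$ and $f(q)\ge1/4$. Otherwise it follows from $k\le4(|q-1|+|m^2-1|)$. Using $m\le\sqrt q\le C$, we obtain
$$q^{1/4}|\Theta|\le C(a+b+c),\qquad|Z^m|\le Cq^{1/4}a .$$
Itô's formula now yields
$$\begin{aligned}\mathcal Af(m)&\ge\tfrac14a^2-c\,(m^{1/2}|\Theta|+m^{1/4}a)\\&\ge\tfrac14a^2-Cc(a+b+c),\\[1mm] \mathcal Af(q)&\ge\tfrac14b^2-C|\Theta||Z^m|-c\,(q^{1/2}|\Theta|+q^{1/2}|\theta|k+|Z^m|)\\&\ge\tfrac18b^2-C(a^2+c^2).\end{aligned}$$
For a large constant $\lambda$, the process $H=f(q)+\lambda f(m)$ therefore satisfies
$$\mathcal AH\ge-Cc^2\ge-C\theta^2H.$$
It is bounded and $H_T=0$. Lemma 3.1 applied to $F=RH$ gives $H\equiv0$. Hence $m=q=1$ and $\Theta=0$.

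*Step 2.* Now $\psi=-\gamma/2$, and (3.2) becomes
$$\varphi=\frac\gamma2\theta-Z^\mu_1,\qquad\operatorname{dr}\mu=\theta Z^\mu_1-\frac\gamma2\theta^2,\qquad\mu_T=-\xi. \tag{3.8}$$
If $\mu,\mu'\in\mathcal S^2$ are two solutions, then $\mathcal Z(\mu-\mu')$ is a local martingale. Lemma 3.1 applied to $|\mu-\mu'|$ gives $\mu=\mu'$. This determines $\varphi$. ∎

We next introduce the models in which the Osgood condition turns out to be necessary. Their drift may be path dependent.

**(H2)** $\theta=h(Y)$, where $Y_0\in\mathbb R$ and
$$dY=\alpha\,dt+dB,\qquad|\alpha_t|\le C_0(1+|Y_t|),\qquad B=e\cdot W .$$
Here $\alpha$ is progressive, and $e$ is a constant unit vector with $\rho:=e\cdot e_1\in[0,1]$. The function $h$ is $C^1$, positive and nondecreasing, and $h(y)\le C\exp(C|y|)$.

**Proposition 3.1.** *Suppose (H0) holds and $\xi$ is bounded. Assume either $|\theta_t|\le C(1+W_t^*)$ or (H2). Then $\mathcal Z_T$ is the density of a probability $\mathbb Q$. With*
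$$\mu^0_t=\mathbb E^{\mathbb Q}_t\Big[\frac\gamma2(K_T-K_t)-\xi\Big],\qquad\varphi^0=\frac\gamma2\theta-Z^{\mu^0}_1,$$
*the pair $(0,\varphi^0)$ is an equilibrium operator. Moreover $\mu^0\in\mathcal S^{\infty-}$ and $Z^{\mu^0}\in\mathcal H^{\infty-}$. Under (H2), $|\mu^0_t|\le C\exp(C|Y_t|)$.*

This is the strategy of Basak and Chabakauri [1, 2]; see also [5].

*Proof.* Stop $\mathcal Z$ when $K$ reaches $j$. Let $\mathbb Q^j$ be the resulting probability, with Brownian motion $\widehat W$, and put $\Xi_t=\sup_{s\ge t}|\widehat W_s-\widehat W_t|$.

In the first case, Gronwall's inequality gives $W^*_T\le C(1+W_t^*+\Xi_t)$. Under (H2), the change of measure adds a nonpositive drift to $Y$. Gronwall's inequality on the excursions of $Y$ above zero gives $\sup_{s\ge t}Y_s\le C(1+|Y_t|+\Xi_t)$. So $\mathbb E_t^{\mathbb Q^j}[K_T-K_t]$ is at most $C(1+W_t^*)^2$, respectively $C\exp(C|Y_t|)$, uniformly in $j$.

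Taking $t=0$ bounds the relative entropies of the $\mathbb Q^j$. Hence $\mathcal Z$ is a martingale, and the same bounds hold under $\mathbb Q$. Since $Y^*\le C(1+W^*)$ under (H2), we get $\mu^0\in\mathcal S^{\infty-}$ in both cases. The process $\mu^0$ solves (3.8). Apply Lemma 2.1(a), and then Theorem 3.1(ii) with $m=1$ and $v=0$. ∎

### 3.3 The folk theorem

**Theorem 3.3.** *Suppose (H0) and (H2) hold, $\xi$ is bounded, and*
$$\int_0^\infty\frac{dy}{h(y)}<\infty. \tag{3.9}$$
*Let $\tilde u$ be any trading strategy, and let $x,\bar x\in\mathbb R$, $\delta\in(0,T)$ and $p\ge4$. Then there is a closed-loop equilibrium operator $(\Theta,\varphi)$ such that*
$$\mathbb P\big(u^x=\tilde u\ \text{ a.e. on }[0,T-\delta]\big)\ge1-\delta,\qquad\mathbb EX^x_T=\bar x .$$
*Moreover, $\Theta$ does not vanish identically, $|\Theta|\le C\theta$, the process $q$ is bounded away from zero, and all wealth processes are in $\mathcal S^p$.*

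We look for solutions of (3.3) that are functions of an auxiliary process $U$. If $dU=\theta\,dB-c\,dK$, then $(k(U),n(U))$ satisfies (3.3) provided that
$$\begin{cases}\frac12k''-ck'=-(1-k)\big[k^2\bar\zeta^2+(1-\rho^2)\nu^2\big],\\ \frac12\nu'=-k(1-k)\bar\zeta^2+\nu\big[c+\rho-\frac12\nu+(1-\rho^2)(\varsigma+2\nu)\big],\end{cases} \tag{3.10}$$
where
$$\nu=n'/n,\qquad\varsigma=k'/(1-k),\qquad\bar\zeta=1-\rho(\varsigma+\nu).$$
Here we used $m'/m=-\varsigma-\nu$ and $q'/q=-\varsigma-2\nu$.

**Lemma 3.2.** *Let $0<k_0\le1/20$.*

(a) *There are $c_2,L_2>0$ and a solution $(k_2,n_2)$ of (3.10) on $[0,L_2]$, with $c=c_2$, such that*
$$\begin{gathered}(k_2,n_2)(0)=(0,1),\qquad k_2',n_2'>0\ \text{ on }[0,L_2),\\ k_2(L_2)=k_0,\qquad k_2'(L_2)=n_2'(L_2)=0 .\end{gathered}$$

(b) *For any $c_1,L_1>0$ there are $z_2\in(0,L_2)$ and a solution $(k_1,n_1)$ of (3.10) on $[0,L_1]$, with $c=c_1$, such that*
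$$\begin{gathered}(k_1,n_1)(0)=(0,1),\qquad(k_1,n_1)(L_1)=(k_2,n_2)(z_2),\\ k_1'>0,\qquad n_1>0,\qquad n_1'(0)>0 .\end{gathered}$$

(c) *There are Lipschitz functions $a_0,b_0$ vanishing at zero, and $z_1>0$, with the following property. If $dU=b_0(U)dK+\theta a_0(U)dW^1$, then $(k_1,n_1)(U)$ satisfies (3.3) while $U\in[0,z_1]$.*

*Proof.* (a) Solve (3.10) leftwards from a point where $k=k_0$ and $k'=\nu=0$. Read the equations as linear equations for $k'$ and $\nu$. While $k\ge0$ their source terms are nonpositive, and both are negative at the starting point. Thus $k'>0$ and $\nu>0$ to the left of that point, up to and including the first zero of $k$.

First let $c=0$. While $k\ge0$ and $\varsigma,\nu\le1$, we have $|\bar\zeta|\le1$ and $-4\le k''\le0$. Hence $(k')^2\le8k_0$, which gives $\varsigma<1$. At a first point where $\nu=1$ we would have
$$\tfrac12\nu'\ge-k_0-\tfrac12+\rho+2(1-\rho^2)\ge\tfrac12-k_0>0 .$$
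This is impossible when moving leftwards. So the solution does not blow up while $k\ge0$. The concave function $k$ therefore crosses zero, with positive slope, at a finite distance.

By continuous dependence, the same holds for small $c>0$. Translate the zero to the origin. Since (3.10) involves $n$ only through $\nu$, we may normalize $n(0)=1$.

(b) Start from $(k,n)(0)=(0,1)$ with slopes $(a,b)$. The linearization at the constant solution is
$$\tfrac12k''=c_1k',\qquad\tfrac12n''=(c_1+\rho)n'-k .$$
So the derivative at zero of the map $(a,b)\mapsto(k,n)(L_1)$ has the form $(a,b)\mapsto(A_1a,\,A_2b-A_3a)$ with $A_i>0$.

By the inverse function theorem, the point $(k_2,n_2)(z_2)$ is attained for small $z_2$. Because $k_2'(0),n_2'(0)>0$, the required slopes are $z_2(a^0,b^0)+O(z_2^2)$ with $a^0,b^0>0$. Uniformly on $[0,L_1]$, we then have $k_1'(z)=z_2a^0\exp(2c_1z)+O(z_2^2)$ and $n_1=1+O(z_2)$. Take $z_2$ small.

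(c) Dropping the index $1$, we need $a=a_0(z)$ and $b=b_0(z)$ to satisfy
$$\begin{aligned}k'b+\tfrac12k''a^2&=-(1-k)k^2(1+am'/m)^2,\\ n'b+\tfrac12n''a^2&=-k(1-k)n(1+am'/m)^2+n'a .\end{aligned}$$
At $z=0$ the pair $(a,b)=(0,0)$ is a solution. The linearization in $(a,b)$ there is $(k'(0)b,\ n'(0)(b-a))$, which is invertible. Apply the implicit function theorem and extend the resulting functions to Lipschitz functions on $\mathbb R$. ∎

The terminal condition requires $U$ to hit zero before $T$ with probability one. This will follow from a pathwise estimate. Put $\Phi(y)=\int_0^yh(z)dz$.

**Lemma 3.3.** *Assume (H2). Let $c>0$, and suppose $C_0(1+|y|)\le\frac c2h(y)$ for $y\ge y_*$. Suppose that on an interval $[t_0,t_1]$,*
$$S_t:=\int_{t_0}^t\theta\,dB-c(K_t-K_{t_0})\ge-a,\qquad\text{where }\ \Phi(Y_{t_0})-a>\Phi(y_*).$$
*Then $\Phi(Y_{t_1})\ge\Phi(Y_{t_0})+S_{t_1}$ and*
$$t_1-t_0\le\frac2c\int_{y_*}^\infty\frac{dy}{h(y)} .$$

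*Proof.* We have $d\Phi(Y)=\theta\,dB+(\theta\alpha+\frac12h'(Y))dt$ with $h'\ge0$. As long as $Y\ge y_*$, this gives
$$\Phi(Y_t)\ge\Phi(Y_{t_0})+S_t+\tfrac c2(K_t-K_{t_0})>\Phi(y_*)+\tfrac c2(K_t-K_{t_0}).$$
Hence $Y$ never reaches $y_*$, and the inequality holds on the whole interval. Since $dt=dK/h(Y)^2$ and $h$ is nondecreasing,
$$t_1-t_0\le\int_0^\infty\frac{dr}{h\big(\Phi^{-1}(\Phi(y_*)+cr/2)\big)^2}=\frac2c\int_{y_*}^\infty\frac{dy}{h(y)} .\qquad∎$$

*Proof of Theorem 3.3.* The construction has three stages. In stage 0 the investor follows $\tilde u$. In stage 1, either $U$ hits zero or the factor rises to a high level. In the latter case stage 2 sustains the feedback until $U$ hits zero. Afterwards she follows $\varphi^0$.

*Step 1. Choice of constants.* Take $k_0$ from Theorem 3.1(ii), and $c_2,L_2$ from Lemma 3.2(a). By (3.9) and monotonicity, $y/h(y)\to0$ as $y\to\infty$.

Let $\widetilde X$ be the wealth of $\tilde u$ started from $x$. Choose $N$ such that, with probability at least $1-\delta/2$,
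$$Y^*+\widetilde X^*+K_T+\int_0^T\tilde u^2dt<N .$$
We also require $N>|Y_0|+|x|$. Put $y_1=-N-1$. Choose $c_1$ and $y_2\ge0$ so large that, for $i=1,2$,
$$C_0(1+|y|)\le\frac{c_i}2h(y)\quad(y\ge y_i),\qquad\frac2{c_i}\int_{y_i}^\infty\frac{dy}{h(y)}<\frac\delta2 . \tag{3.11}$$
Set $L_1=\Phi(y_2)+L_2-\Phi(y_1)$, and apply Lemma 3.2(b) and (c). Decrease $z_1$ so that $z_1<\Phi(-N)-\Phi(y_1)$. In particular $z_1<L_1$.

*Step 2. A nontrivial solution of (3.1).* In stage 0, let $U$ solve the equation of Lemma 3.2(c) from $U_0=z_0\in(0,z_1)$. Let $\tau$ be the first of the following three times:

- the time $T-\delta$;
- the first time at which $Y_t^*+\widetilde X_t^*+K_t+\int_0^t\tilde u^2ds=N$;
- the exit time of $U$ from $(z_0^2/z_1,\,z_1)$.

Since $|a_0(z)|+|b_0(z)|\le C|z|$, we have $\mathbb E\sup_{t\le\tau}|\log(U_t/z_0)|\le C$, uniformly in $z_0$. Leaving the interval requires $|\log(U/z_0)|=\log(z_1/z_0)$. We can therefore fix $z_0$ so small that
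$$\mathbb P(\tau=T-\delta)\ge1-\delta. \tag{3.12}$$

In stage 1, continue with $dU=\theta\,dB-c_1dK$ until the exit time $\tau_1$ from $(0,L_1)$. Apply Lemma 3.3 on $[\tau,\tau_1\wedge T]$ with $a=z_1$ and $y_*=y_1$. By (3.11), $\tau_1<\tau+\delta/2$.

If $U$ exits at zero, put $\tau_2=\tau_1$. If it exits at $L_1$, the same lemma gives
$$\Phi(Y_{\tau_1})\ge\Phi(-N)+L_1-z_1>\Phi(y_2)+L_2 .$$
In that case stage 2 begins. Restart $U$ at $z_2$, with
$$dU=\theta\,dB-c_2\,dK-d\ell,$$
where the increasing process $\ell$ reflects $U$ at $L_2$. Let $\tau_2$ be the time at which $U$ hits zero. Lemma 3.3 with $a=z_2$ and $y_*=y_2$ gives $\tau_2<\tau_1+\delta/2$. Thus $\tau_2<T$ a.s.

Define
$$(k,n)=\begin{cases}(k_1,n_1)(U)&\text{on }[0,\tau_1),\\(k_2,n_2)(U)&\text{on }[\tau_1,\tau_2),\\(0,1)&\text{on }[\tau_2,T].\end{cases}$$
This process is continuous. The reflection contributes nothing to its dynamics, because $k_2'(L_2)=n_2'(L_2)=0$. So it solves (3.3), and the corresponding $(m,v)$ solves (3.1).

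The first line of (3.4) holds, and $|\Theta|\le C\theta$. Moreover,
$$U/C\le v\le CU,\qquad|1-m|\le CU\qquad\text{on }[0,\tau_2). \tag{3.13}$$

In stages 1 and 2 the process $U$ is bounded and has finite variation part $-c_i\,dK-d\ell$. By optional stopping, the remaining increments of $K$ and $\ell$ over these stages have uniformly bounded conditional expectations. In particular,
$$\|\theta I_{[\tau,\tau_2]}\|_{\rm BMO}<\infty. \tag{3.14}$$

*Step 3. System (3.2) in stage 0.* On $[0,\tau]$ we solve (3.2) forwards. Put
$$\varphi=\tilde u-\Theta\widetilde X,\qquad Z^\psi=0,\qquad Z^\mu=-\frac{q\varphi+\theta\psi}m\,e_1 .$$
The feedback relation in (3.2) then holds. Start from $\psi_0=0$ and $\mu_0=\bar x-\mathbb E\xi-m_0x$.

The equation for $\psi$ is a linear ODE with $|\operatorname{dr}\psi|\le C\theta|\varphi|+C\theta^2|\psi|$. Since $K_\tau$ and $\int_0^\tau\varphi^2dt$ are bounded, so are $\psi$ and $\int_0^\tau|Z^\mu|^2dt$. Integration gives $\mu$, with $\mu^*_\tau\in L^{\infty-}$.

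It remains to steer the pair $(\mu_\tau,\psi_\tau)$ to $(\mu^0_{\tau_2},-\gamma/2)$.

*Step 4. Reduction to a scalar equation.* The triple $(\mu,\psi,\varphi)=(1-m,-v,-\Theta)$ solves (3.2) with zero terminal values. We use it for a variation of constants. On $[\tau,\tau_2)$ we seek
$$\mu=\bar\mu+(1-m)w,\qquad\psi=-\frac\gamma2-vw,\qquad\varphi=\bar\varphi-\Theta w . \tag{3.15}$$
Write $Z=Z^{\bar\mu}$ and $\beta=Z^w$. On substituting (3.15) in (3.2), all terms containing $w$ itself cancel. What remains is
$$\begin{cases}q\bar\varphi=\frac\gamma2\theta-mZ_1-(m-q)\beta_1,\\[1mm] -v\operatorname{dr}w=\Pi:=q\Theta\bar\varphi+Z^v\cdot\beta-Z^m\cdot\big(Z+(1-m)\beta\big),\\[1mm] \operatorname{dr}\bar\mu=-\bar\varphi\,Dm+Z^m\cdot\beta+\dfrac{1-m}v\,\Pi .\end{cases} \tag{3.16}$$
The ratio $(1-m)/v$ is bounded by (3.13). So the last equation has the form
$$\operatorname{dr}\bar\mu=\theta\,\mathbf a(U)\cdot Z+\theta\,\mathbf b(U)\cdot\beta+\theta^2\mathbf c(U), \tag{3.17}$$
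where, in stage $i$, the functions $\mathbf a,\mathbf b,\mathbf c$ are continuous on $[0,L_i]$.

At $U=L_2$ in stage 2 we have $Z^m=Z^v=0$ and $q\Theta=-\theta v$. There $\operatorname{dr}\bar\mu=-\theta\bar\varphi$, and hence
$$\mathbf b(L_2)=(n_2(L_2)-1)\,e_1\ne0. \tag{3.18}$$

Continuity at $\tau$ requires
$$w_\tau=-\frac{\psi_\tau+\gamma/2}{v_\tau},\qquad\bar\mu_\tau=\mu_\tau-(1-m_\tau)w_\tau. \tag{3.19}$$
Both values are in $L^{\infty-}$, because $U_\tau\ge z_0^2/z_1$.

*Step 5. Solving (3.17) with both end values prescribed.* By (3.14) and Lemma 2.1(c), there is an equivalent probability $\widehat{\mathbb P}$ under which
$$\widehat W=W+\int\theta\,\mathbf a(U)I_{[\tau,\tau_2]}\,dt$$
is a Brownian motion. Bound (3.14) also holds under $\widehat{\mathbb P}$. For $t\in[\tau,\tau_2]$ define
$$F_t=\widehat{\mathbb E}_t\Big[\mu^0_{\tau_2}-\int_t^{\tau_2}\mathbf c(U)dK\Big],\qquad I_t=\widehat{\mathbb E}_t\int_t^{\tau_2}|\mathbf b(U)|^2dK .$$
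The process $I$ is bounded. Gronwall's inequality gives
$$|Y_{\tau_2}|\le C\Big(1+|Y_t|+\sup_{s\ge t}|\widehat W_s-\widehat W_t|+\sqrt{K_{\tau_2}-K_t}\Big).$$
By Proposition 3.1 and Lemma 2.1(d), $F$ is well defined and $|F_t|\le C\exp(C|Y_t|)$. Its supremum is therefore in $L^{\infty-}(\mathbb P)$.

We claim that $I_\tau$ is bounded below by a positive constant. Under $\widehat{\mathbb P}$, the drift of $U$ with respect to $dK$ is $-(c_i+\mathbf a\cdot e)$, which is bounded. So $\exp(\Lambda U)$ is a submartingale in stage 1 for a large constant $\Lambda$. The conditional probability at $\tau$ of entering stage 2 is thus at least
$$\frac{\exp(\Lambda z_0^2/z_1)-1}{\exp(\Lambda L_1)-1}>0 .$$
On that event Itô's formula gives $I_{\tau_1}=\Gamma(z_2)$, where
$$\tfrac12\Gamma''-(c_2+\mathbf a\cdot e)\Gamma'=-|\mathbf b|^2,\qquad\Gamma(0)=0,\qquad\Gamma'(L_2)=0 .$$
By (3.18), $\Gamma'>0$ on $[0,L_2)$. Hence $\Gamma(z_2)>0$, which proves the claim.

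With $\bar\mu_\tau$ given by (3.19), put
$$\lambda=\frac{F_\tau-\bar\mu_\tau}{I_\tau},\qquad\beta=\lambda\theta\,\mathbf b(U),\qquad\bar\mu=F-\lambda I .$$
The variable $\lambda$ is $\mathcal F_\tau$-measurable and lies in $L^{\infty-}$. By martingale representation, $\bar\mu$ solves (3.17). It has the prescribed value at $\tau$, and $\bar\mu_{\tau_2}=\mu^0_{\tau_2}$. On $[\tau,\tau_2]$ we have $\bar\mu\in\mathcal S^{\infty-}$ and $\beta\in\mathcal H^{\infty-}$. Lemma 2.1(a) gives $Z\in\mathcal H^{\infty-}$.

Finally, define $\bar\varphi$ and $w$ on $[\tau,\tau_2)$ by (3.16), (3.19) and $Z^w=\beta$.

*Step 6. The singularity at $\tau_2$.* The drift of $w$ contains $1/v$, so we must control $w$ as $U\to0$. Let $A_t=\int_\tau^tU^{-2}dK$ and $\mathcal M_t=\int_\tau^t\theta U^{-1}dB$, so that $\langle\mathcal M\rangle=A$. Itô's formula for $\log U$ gives
$$\tfrac12A_t\le C-\log U_t+\mathcal M_t ,$$
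where the restart at $\tau_1$ only affects the constant. The exponential martingale inequality gives $\mathbb P(\sup(\mathcal M-A/4)>y)\le\exp(-y/2)$. Hence $A_t\le4|\log U_t|+\Xi$ for some $\Xi\in L^{\infty-}$.

By (3.13) and (3.16),
$$|\operatorname{dr}w|\le C\,\frac\theta U\,(\theta+|Z|+|\beta|).$$
The Cauchy–Schwarz and BDG inequalities now give, with another $\Xi\in L^{\infty-}$,
$$w_t^2\le\Xi\,(1+|\log U_t|),\qquad\tau\le t<\tau_2. \tag{3.20}$$

Next apply Itô's formula to $(U+\varepsilon)^{3/2}$ in each stage and let $\varepsilon\downarrow0$. By the bounds on $K$ and $\ell$ from Step 2, the remaining increments of $\int U^{-1/2}dK$ over $[\tau,\tau_2]$ have bounded conditional expectations. By Lemma 2.1(d), this integral has all moments. So (3.20) implies
$$\int_\tau^{\tau_2}w^2dK\in L^{\infty-}. \tag{3.21}$$

By (3.13) and (3.20), the processes $vw$ and $(1-m)w$ tend to zero at $\tau_2$, and their suprema are in $L^{\infty-}$. Thus $(\mu,\psi)$ in (3.15) extends continuously by $(\mu^0,-\gamma/2)$ on $[\tau_2,T]$, where we put $\varphi=\varphi^0$. By (3.21), the integrands
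$$Z^\mu=Z-wZ^m+(1-m)\beta,\qquad Z^\psi=-wZ^v-v\beta$$
are in $\mathcal H^{\infty-}$, and so is $\varphi$. Hence (3.2) holds on all of $[0,T]$, together with the second line of (3.4).

*Step 7. Conclusion.* By Theorem 3.1(ii), $(\Theta,\varphi)$ is an equilibrium operator with wealth processes in $\mathcal S^p$. On $[0,\tau]$ its feedback is $\Theta(X-\widetilde X)+\tilde u$. So $X^x=\widetilde X$ and $u^x=\tilde u$ there, and (3.12) gives the first assertion.

Next, $\mathbb E[X^x_T-\xi]=m_0x+\mu_0$, so $\mathbb EX^x_T=\bar x$. Finally $\operatorname{Var}R_T=v_0>0$, so $\Theta$ does not vanish identically. ∎

**Remark 3.1.** The strategy $\tilde u$ is supported by the trading that follows $\tau$, which can be very large on an event of small probability. Each equilibrium has finite $p$-th moments, but we claim no bound that is uniform in $\delta$.

### 3.4 The dichotomy and comparison with open-loop equilibria

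**Corollary 3.1.** *Suppose (H0) and (H2) hold and $\xi$ is bounded. For every $T>0$, every $Y_0$ and every $\gamma\ge0$, the following alternative holds.*

(i) *If $\int_0^\infty dy/h(y)=\infty$, then $(0,\varphi^0)$ is the only closed-loop equilibrium operator.*

(ii) *If $\int_0^\infty dy/h(y)<\infty$, there are uncountably many equilibrium operators with $\Theta\ne0$. For each initial wealth, the equilibrium strategies are dense among all trading strategies for convergence in $dt\otimes d\mathbb P$-measure.*

*Proof.* Gronwall's inequality gives $|Y_t|\le C(1+W_t^*)$. In case (i), (H1) therefore holds with $g(y)=h(C(1+y))$, and Theorem 3.2 and Proposition 3.1 apply. In case (ii), vary $\bar x$ and let $\delta\downarrow0$ in Theorem 3.3. ∎

For example, the equilibrium is unique if $h(y)=y\log y$ for large $y$. Equilibrium strategies are dense if $h(y)=y(\log y)^2$ for large $y$.

**Remark 3.2.** Let the interest rate be constant and the claim bounded.

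(1) In the Kim–Omberg model [17], $\sigma$ is deterministic and $\theta$ is an Ornstein–Uhlenbeck process. In the Heston model [11] with risk premium proportional to the variance, $\theta$ is a multiple of the volatility. In both cases $|\theta_t|\le C(1+W^*_t)$. For the Heston model, this holds because the volatility has a constant diffusion coefficient, and its drift is bounded above while it exceeds one. By Theorem 3.2 and Proposition 3.1, these models have exactly one equilibrium for every horizon and every correlation.

(2) In the models of Hull–White [15] and Scott [18], the volatility is a multiple of $\exp(-aY)$ with $a>0$, and $Y$ has constant or affine drift. With a constant positive excess return, $h(y)=h_0\exp(ay)$ for some $h_0>0$. The condition $\rho\ge0$ says that price and volatility are nonpositively correlated. These models fall under Corollary 3.1(ii), however short the horizon is.

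**Corollary 3.2.** *Suppose (H0) and (H2) hold, $\xi$ is bounded, $h(y)=h_0\exp(ay)$ with $h_0,a>0$, and $\rho>1/\sqrt2$. Then $\mathcal Z\in\mathcal S^2$ and $\varphi^0$ is the only open-loop equilibrium, whereas closed-loop equilibrium strategies are dense as in Corollary 3.1(ii).*

*Proof.* The process $F=\mathcal Z^2\exp(2\rho\Phi(Y))$ satisfies
$$\operatorname{dr}F=F\big[(1-2\rho^2)\theta^2+\rho(2\alpha+a)\theta\big]\le CF .$$
Since $\Phi$ is bounded below, $\mathbb E\mathcal Z_T^2<\infty$, and so $\mathcal Z\in\mathcal S^2$.

By Theorem 3.1(i), an open-loop equilibrium gives a solution $\mu\in\mathcal S^2$ of (3.8). Then $\mathcal Z(\mu-\mu^0)$ is a martingale vanishing at $T$. Hence $\mu=\mu^0$, and the strategy is $\varphi^0$. ∎

**Remark 3.3.** For bounded coefficients and a deterministic interest rate, the closed-loop equilibrium of [20] is independent of wealth and equals the open-loop one. Theorem 3.2 shows that under (H1) every closed-loop equilibrium has these two properties. Corollary 3.2 with $d=1$ and $\rho=1$ shows that both can fail in a complete market with zero interest rate and a square-integrable pricing density.

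## 4 Concluding remark

In the models (H2) with a bounded claim, the single integral $\int^\infty dy/h(y)$ decides whether the affine closed-loop equilibrium is unique or equilibrium strategies are dense. The integral depends only on the far tail of $h$. Two models whose functions $h$ agree on an arbitrarily large range can therefore lie on opposite sides. Where the integral converges, singling out the Basak–Chabakauri strategy requires a restriction beyond Definition 2.1.

Our additional equilibria use the path-dependent statistics $U$ and $w$. We have not determined whether uniqueness returns when feedback may depend only on time, wealth and the factor. We have also not treated nonlinear feedback, or the case $\rho<0$ with a convergent Osgood integral.

## References

[1] S. Basak and G. Chabakauri, Dynamic mean-variance asset allocation, *Rev. Financ. Stud.* 23 (2010).

[2] S. Basak and G. Chabakauri, Dynamic hedging in incomplete markets: a simple solution, *Rev. Financ. Stud.* 25 (2012).

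[3] A. Bensoussan and J. Frehse, Smooth solutions of systems of quasilinear parabolic equations, *ESAIM Control Optim. Calc. Var.* 8 (2002).

[4] T. Björk, A. Murgoci and X. Y. Zhou, Mean-variance portfolio optimization with state-dependent risk aversion, *Math. Finance* 24 (2014).

[5] C. Czichowsky, Time-consistent mean-variance portfolio selection in discrete and continuous time, *Finance Stoch.* 17 (2013).

[6] F. Delbaen and S. Tang, Harmonic analysis of stochastic equations and backward stochastic differential equations, *Probab. Theory Related Fields* 146 (2010).

[7] I. Ekeland and A. Lazrak, The golden rule when preferences are time inconsistent, *Math. Financ. Econ.* 4 (2010).

[8] C. Frei and G. dos Reis, A financial market with interacting investors: does an equilibrium exist?, *Math. Financ. Econ.* 4 (2011).

[9] D. Fudenberg and E. Maskin, The folk theorem in repeated games with discounting or with incomplete information, *Econometrica* 54 (1986).

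[10] A. Grigor'yan, Analytic and geometric background of recurrence and non-explosion of the Brownian motion on Riemannian manifolds, *Bull. Amer. Math. Soc.* 36 (1999).

[11] S. Heston, A closed-form solution for options with stochastic volatility with applications to bond and currency options, *Rev. Financ. Stud.* 6 (1993).

[12] Y. Hu, H. Jin and X. Y. Zhou, Time-inconsistent stochastic linear-quadratic control, *SIAM J. Control Optim.* 50 (2012).

[13] Y. Hu, H. Jin and X. Y. Zhou, Time-inconsistent stochastic linear-quadratic control: characterization and uniqueness of equilibrium, *SIAM J. Control Optim.* 55 (2017).

[14] J. Huang, X. Li and T. Wang, Characterizations of closed-loop equilibrium solutions for dynamic mean-variance optimization problems, *Systems Control Lett.* 110 (2017).

[15] J. Hull and A. White, The pricing of options on assets with stochastic volatilities, *J. Finance* 42 (1987).

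[16] N. Kazamaki, *Continuous Exponential Martingales and BMO*, Lecture Notes in Math. 1579, Springer, 1994.

[17] T. S. Kim and E. Omberg, Dynamic nonmyopic portfolio behavior, *Rev. Financ. Stud.* 9 (1996).

[18] L. Scott, Option pricing when the variance changes randomly: theory, estimation, and an application, *J. Financ. Quant. Anal.* 22 (1987).

[19] S. Täcklind, Sur les classes quasianalytiques des solutions des équations aux dérivées partielles du type parabolique, *Nova Acta Soc. Sci. Upsal.* 10 (1936).

[20] T. Wang, Mean-variance portfolio selection and variance hedging with random coefficients: closed-loop equilibrium strategy, arXiv:1802.01075.

[21] T. Wang, Uniqueness of equilibrium strategies in dynamic mean-variance problems with random coefficients, arXiv:1802.01078.

[22] H. Xing and G. Žitković, A class of globally solvable Markovian quadratic BSDE systems and applications, *Ann. Probab.* 46 (2018).

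[23] T. Yan and H. Y. Wong, Open-loop equilibrium strategy for mean-variance portfolio problem under stochastic volatility, *Automatica* 107 (2019).
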